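# Ledger: Optimal Regret for Adversarial Bandits with Delayed Conversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial $K$-armed bandits in which a positive reward (a conversion) is reported after an arbitrary arm-dependent delay and a zero reward is never reported. The learner cannot tell a failure from a success that is still on its way. We give an algorithm, *Ledger*, that needs no knowledge of the delays. Over $T$ rounds, its regret against every arm $i$ is $\mathcal O\big(\sqrt{KT}+\sqrt{D_i\ln_+(D_i/T)}\big)$, where $D_i$ is the total delay of the conversions of arm $i$ alone. The delays of the other arms do not enter the bound and may be infinite. We prove a matching lower bound, including the logarithm. When a bound $D$ on $D_i$ is known, Ledger attains the minimax regret $\mathcal O(\sqrt{KT+D\ln K})$ without being told which round a report came from. A doubling variant attains this rate for unknown $D$ when $D$ bounds the total delay of every arm. We also extend the method to multiclass classification in which only correct predictions are ever confirmed.

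**Index Terms:** Online learning, adversarial bandits, delayed conversions, arm-dependent delays, regret.

## I. Introduction

The minimax regret of adversarial bandits is $\Theta(\sqrt{KT})$ [1], [2]. A fixed feedback delay $d$ adds a term of order $\sqrt{dT\ln K}$ [3]. Variable delays with sum $D$ are treated in [4], [5], and Zimmert and Seldin [6] obtain the optimal rate $\mathcal O(\sqrt{KT}+\sqrt{D\ln K})$ without knowing $D$. For a class of $N$ policies, the corresponding bound is $\mathcal O(\sqrt{(KT+D)\ln N})$ [7].

In these works the delay does not depend on the arm, and the learner knows which outcomes are still pending. Advertising violates both assumptions. A purchase may follow an ad after minutes or weeks, depending on the product, and a user who does not buy sends no message [8]. The adaptive algorithms of [5], [6] are tuned by counting outstanding observations. When failures are silent, that count grows linearly and their guarantees become vacuous.

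Bandits with delayed conversions have been studied under stochastic assumptions, with a known delay distribution [9] or a tail bound on the delays [10]. Stochastic reward-dependent delays are considered in [11], [12]. The closest adversarial work is by van der Hoeven and Cesa-Bianchi [13], who allow arm-dependent delays. They obtain bounds in terms of the best arm's losses and delays under full information, and for bandits when the learner is told how many losses are missing. Without that side information, their bandit bound involves the delays of the other arms. For reports without time stamps, Li et al. [14] obtain $\tilde{\mathcal O}(\sqrt{Kd_{\max}(T+D)})$.

To our knowledge, two questions have remained open. What is the optimal adversarial regret when failures are silent? Can a bandit learner with no side information pay only for the delays of the arm it competes with? We answer both. Write $\ln_+x=\ln\max\{1,x\}$.

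1. With no knowledge of the delays, Ledger has regret at most $17\sqrt{KT}+7\sqrt{D_i\ln_+(D_i/T)}$ against every arm $i$ (Corollary 2). The logarithm cannot be removed (Theorem 2).
2. Given a bound $D\ge D_i$, it has the minimax regret $\mathcal O(\sqrt{KT+D\ln K})$ without time stamps (Corollary 1). This improves the bound of [14] polynomially.
3. Adaptive Ledger recovers the rate of [6] for unknown $D$, although failures are silent and delays depend on the arm (Theorem 3).
4. Against a class of $N$ classifiers, the regret again depends only on the comparator's delays (Theorem 4).

We use the implicit normalization of [2] with the Tsallis–entropy regularizer of [6]. Copies of an arm with different learning rates, and multi-scale regularizers, appear in [13], [15], [16]. Importance weights evaluated at arrival time appear in [14] and, in a clipped form, in [17], [7]. The new step is to combine these weights with updates driven by rewards only. A report for one arm then never raises the probability of another, so each arm bears the cost of its own delays.

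## II. Proposed Approach: Ledger

There are $K\ge2$ arms and a known horizon $T\ge K$. Before play, an adversary fixes rewards $r_t(a)\in[0,1]$ and delays $d_t(a)\in\{0,1,\dots,\infty\}$. In round $t$ the learner plays $A_t$ and earns $r_t(A_t)$. If this reward is positive, a report containing the arm, the reward and the time stamp $t$ arrives at the end of round $t+d_t(A_t)$. Nothing else is observed. The regret against arm $i$ is
$$\mathcal R_T(i)=G_i-\mathbb E\sum_{t=1}^Tr_t(A_t),\qquad G_i=\sum_{t=1}^Tr_t(i).$$
A learner that also receives zero rewards can discard them. Our upper bounds therefore hold in the usual delayed model as well.

Write $s\sim_i t$ if $s<t\le s+d_s(i)$, and say that the two rounds *overlap*. For $S\subseteq[T]$, define
$$V_i(S)=\sum_{s,t\in S:\ s\sim_i t}r_s(i)r_t(i),\qquad V_i=V_i([T]).$$
For binary rewards, $V_i$ counts the pairs of conversions of arm $i$ that would be in transit together. We state our bounds in terms of this overlap. It satisfies
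$$V_i\le D_i:=\sum_{t=1}^Tr_t(i)\min\{d_t(i),T\}.$$

Ledger takes a number $B\ge K$ and an integer $J\ge1$. Let $\varepsilon=K/B$. For $j\in[J]$, set
$$R_j=2^jB,\quad \pi_j=\frac{2}{3^jK},\quad L_j=\ln\frac1{\pi_j},\quad \eta_j=\frac{L_j}{R_j},\quad \gamma_j=\frac{(3/4)^j}{2B}.$$
Let $\psi_j:\mathbb R\to(0,\infty)$ be the inverse of the increasing bijection
$$h_j(p)=\frac1{\eta_j}\ln\frac p{\pi_j}+R_j\Big(1-\sqrt{\pi_j/p}\Big).$$

The algorithm keeps one *account* $b=(a,j)$ for each arm $a$ and scale $j$. We write $\psi_b,\gamma_b,\dots$ for the quantities of its scale. Each account has a *score* $\theta_b$. The scores determine a unique number $c$, called the *price*, and weights $p_b$ through
$$p_b=\psi_b(\theta_b-c),\qquad \sum_bp_b=1.\tag{1}$$
Put $\Gamma=\sum_b\gamma_b$, so that $\Gamma\le3\varepsilon/2$.

**Algorithm 1: Ledger**

*Input:* $B$, $J$. *Initialize:* $\theta_b=0$ for all $b$, and solve (1).

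For $t=1,\dots,T$:

1. Draw $b_t=b$ with probability $(p_b+\gamma_b)/(1+\Gamma)$, and play its arm.
2. Process the reports arriving in this round one at a time. For a report of value $r$ generated by account $b$, use the *current* weight $p_b$ to update
$$\theta_b\leftarrow\theta_b+\frac{e^{-\varepsilon}r}{p_b+\gamma_b},$$
and solve (1) again.

A time stamp is needed only to identify the scale $j$ behind a report. When $J=1$, it is not needed at all.

## III. Analysis

For the analysis, we process all outstanding reports immediately after the last round, including those with infinite delay. This changes no decision and no overlap relation. Scores never decrease, so by (1) **the price never decreases**.

Let $\Psi_j(z)=\int_{-\infty}^z\psi_j(u)\,du$. We drop the subscript when one scale is under discussion.

**Lemma 1.** *At every scale,*
$$\psi'\le\eta\psi,\qquad \psi'\le\psi(\gamma+\varepsilon\psi),\qquad h(1)\le2R.$$
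*Moreover, $\sum_b\Psi_b(0)\le8B$.*

*Proof.* We have
$$h'(p)=\frac1{\eta p}+\frac{R\sqrt\pi}{2p^{3/2}},\qquad \psi'=\frac1{h'(\psi)}.$$
Keeping the first summand gives $\psi'\le\eta\psi$. Keeping the second and using $\varepsilon\gamma=1/(\pi R^2)$ gives
$$\psi'\le2\psi\sqrt{\varepsilon\gamma\psi}\le\psi(\gamma+\varepsilon\psi).$$
Next, $h(1)=R+R(1-\sqrt\pi)\le2R$. Finally, $h(\pi)=0$ and $L\ge\ln3>1$, so
$$\Psi(0)=\int_0^\pi ph'(p)\,dp=R\pi(1/L+1)\le2R\pi.$$
The sum over all accounts is at most $4B\sum_{j\ge1}(2/3)^j=8B$. ∎

The next lemma shows that no score can get far ahead of the learner's earnings, whatever the delays are.

**Lemma 2.** *On every run, the final score of every account $b$ satisfies*
$$\theta_b\le\sum_tr_t(A_t)+8B+2R_b.$$

*Proof.* Define
$$\Phi=\min_{u\in\mathbb R}\Big\{u+\sum_b\Psi_b(\theta_b-u)\Big\}.$$
The objective is convex in $u$, and by (1) the price $c$ minimizes it. Taking $u=0$ shows that initially $\Phi\le8B$.

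We claim that a report of value $r$ raises $\Phi$ by at most $r$. Let it belong to account $b$. Just before the update, put $z=\theta_b-c$, $p=\psi(z)$ and $w(x)=\Psi(z+x)-\Psi(z)$. By Lemma 1,
$$\frac{d}{dx}\ln\big(\gamma+\varepsilon\psi(z+x)\big)\le\varepsilon w'(x).$$
Hence, for $x\ge0$ with $w(x)\le1$,
$$w'(x)=\psi(z+x)\le e^\varepsilon p+\gamma\frac{e^\varepsilon-1}{\varepsilon}\le e^\varepsilon(p+\gamma).$$
Since $r\le1$, the function $w$ cannot reach $r$ before $x=\delta:=e^{-\varepsilon}r/(p+\gamma)$. Thus $w(\delta)\le r$. The update adds exactly $\delta$ to $\theta_b$, so evaluating the new objective at the old price proves the claim.

At the end, $c\le\Phi\le8B+\sum_tr_t(A_t)$. Also, $\theta_b-c=h_b(p_b)\le h_b(1)\le2R_b$. ∎

We now bound a score from below. As in [18], [5], we count the updates that occur while a report is in transit.

Fix an account of arm $i$, and number its reports $1,\dots,n$ in processing order. Let report $k$ come from round $s_k$, and let $\theta^{(k)}$ be the score after it is processed, with $\theta^{(0)}=0$. Let $o(k)<k$ be the number of this account's reports processed before round $s_k$ was played. The score gained while report $k$ was in transit is
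$$X_k=\theta^{(k-1)}-\theta^{(o(k))}.$$

**Lemma 3.** *Suppose that the score never decreases. Let $Y_t\ge0$ vanish outside $\{s_1,\dots,s_n\}$, and suppose that for every $k$ and every $x\ge0$,*
$$\theta^{(k)}-\theta^{(k-1)}\ge Y_{s_k}(1-\eta x)-(X_k-x)_+.\tag{2}$$
*Then, for every $S\subseteq[T]$,*
$$\theta^{(n)}\ge\sum_{t\in S}Y_t-\eta\sum_{s,t\in S:\ s\sim_it}Y_sY_t.$$

*Proof.* Put $y_k=Y_{s_k}\mathbb I[s_k\in S]$. Because the score never decreases, (2) also holds with $y_k$ in place of $Y_{s_k}$. Define
$$\Delta_k=\sum_{l\le k}y_l-\theta^{(k)},\qquad x_k=\sum_{o(k)<l<k}y_l.$$
Then $X_k-x_k=\Delta_{o(k)}-\Delta_{k-1}$. Applying (2) with $x=x_k$ gives
$$\Delta_k\le\max\{\Delta_{k-1},\Delta_{o(k)}\}+\eta y_kx_k.$$
By induction from $\Delta_0=0$, we get $\Delta_n\le\eta\sum_ky_kx_k$.

If $o(k)<l<k$, then report $l$ is processed after round $s_k$ is played and before report $k$ is processed. Therefore $s_k\le s_l+d_{s_l}(i)$ and $s_l\le s_k+d_{s_k}(i)$, so the two rounds overlap. Each unordered pair occurs at most once in $\sum_ky_kx_k$. ∎

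Let $p_{t,b}$ be the weight used in round $t$. For $b=(i,j)$, define
$$Y_t(b)=\frac{e^{-\varepsilon}r_t(i)\,\mathbb I[b_t=b]}{p_{t,b}+\gamma_b},\qquad \widehat V_b(S)=\sum_{s,t\in S:\ s\sim_it}Y_s(b)Y_t(b).\tag{3}$$

**Theorem 1.** *On every run of Algorithm 1, for every account $b=(i,j)$ and every $S\subseteq[T]$,*
$$\sum_tr_t(A_t)\ge\sum_{t\in S}Y_t(b)-\eta_j\widehat V_b(S)-8B-2R_j.\tag{4}$$
*Consequently, for every fixed $i$, $j$ and $S$,*
$$\mathcal R_T(i)\le\frac{5KG_i}{2B}+8B+2R_j+\frac{L_j}{R_j}V_i(S)+\sum_{t\notin S}r_t(i).\tag{5}$$

*Proof.* We verify (2). Let $g=1/(\psi+\gamma)$, which is decreasing. Lemma 1 and $\varepsilon\le1$ give
$$|g'|=\frac{\psi'}{(\psi+\gamma)^2}\le\min\{\eta g,1\}.$$
Let $z$ be the value of $\theta_b-c$ when round $s_k$ is played, and let $z'$ be its value just before report $k$ is processed. The price has not decreased, so $z'\le z+X_k$. For every $x\ge0$,
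$$g(z')\ge g(z+X_k)\ge g(z+x)-(X_k-x)_+\ge g(z)(1-\eta x)-(X_k-x)_+.$$
Multiplying by $e^{-\varepsilon}r_{s_k}(i)\le1$ gives (2) with $Y_t=Y_t(b)$. Lemmas 2 and 3 now give (4).

Given the draws before round $t$, the mean of $Y_t(b)$ is $\kappa r_t(i)$, where
$$1\ge\kappa=\frac{e^{-\varepsilon}}{1+\Gamma}\ge1-\frac{5\varepsilon}2.$$
Conditioning twice gives $\mathbb E[Y_s(b)Y_t(b)]=\kappa^2r_s(i)r_t(i)$ for $s<t$. Thus $\mathbb E\widehat V_b(S)\le V_i(S)$, and taking expectations in (4) gives (5). ∎

### A. Case 1: Known Bound on the Overlap, No Time Stamps

**Corollary 1.** *Let $J=1$ and $B=\sqrt{KT+v\ln K}$. Every arm $i$ with $V_i\le v$ satisfies*
$$\mathcal R_T(i)\le15\sqrt{KT+v\ln K}.$$

*Proof.* Use (5) with $S=[T]$, $R_1=2B$ and $L_1\le2\ln K$. The result is at most $12B+(\frac52KT+v\ln K)/B\le15B$. ∎

In this case the algorithm stores $K$ scores and keeps no record of its past plays.

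### B. Case 2: No Knowledge of the Delays

**Corollary 2.** *Let $B\ge\sqrt{KT}$ and $J=\max\{1,\lceil\log_2(T/B)\rceil\}$. For every arm $i$,*
$$\mathcal R_T(i)\le17B+\min_{S\subseteq[T]}\left\{\sum_{t\notin S}r_t(i)+7\sqrt{V_i(S)\ln_+\frac{KV_i(S)}{B^2}}\right\}.$$
*In particular, $B=\sqrt{KT}$ gives $\mathcal R_T(i)\le17\sqrt{KT}+7\sqrt{V_i\ln_+(V_i/T)}$.*

*Proof.* Fix $S$. Put $V=V_i(S)$ and $Q=\sqrt{\frac54V\ln_+(KV/B^2)}$. Call a scale $k$ *small* if $R_k^2<L_kV$. A small scale satisfies
$$e^{L_k}=\frac{3^kK}2\le\frac{KR_k^2}{2B^2}<\frac{L_k}2\cdot\frac{KV}{B^2}.$$
Since $\ln(L_k/2)\le L_k/5$, this gives $L_k\le\frac54\ln(KV/B^2)$, and hence $R_k\le Q$.

If every scale is small, then $\mathcal R_T(i)\le T\le R_J\le Q$. Otherwise, let $j$ be the first scale that is not small. Then $2R_j+L_jV/R_j\le3R_j$. This last quantity equals $6B$ if $j=1$, and equals $6R_{j-1}\le6Q$ if $j>1$. Substitute in (5), using $5KG_i/(2B)\le5B/2$ and $6\sqrt{5/4}<7$. ∎

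Thus, if the best arm reports immediately, the regret is $\mathcal O(\sqrt{KT})$ however slow the other arms are. More generally, take $B=\sqrt{KT}$ and $S=\{t:d_t(i)\le\tau\}$. For all waiting windows $\tau\ge1$ simultaneously,
$$\mathcal R_T(i)\le17\sqrt{KT}+7\sqrt{\tau T\ln\tau}+\sum_{t:\,d_t(i)>\tau}r_t(i).$$

### C. Matching Lower Bounds

The term $\sqrt{KT}$ is necessary even without delays [1]. For the delay term we use the block construction of [19]. Part (a) below is the known bound of [3], included for completeness. Part (b) adapts the trade-off between the regrets to two experts from [20], [21].

**Theorem 2.** *Let $m,\tau$ be positive integers with $m\tau\le T$. Consider any learner, and suppose that one of the following holds.*

*(a) $2^m\le K$.*

*(b) The learner guarantees $\mathcal R_T(1)\le B$ whenever arm 1 has no delay, where $0<12e^{3m}B\le\sqrt{\tau T}$.*

*Then there is an instance with all delays below $\tau$ on which some arm $i$ has $\mathcal R_T(i)\ge\sqrt{m\tau T}/12$.*

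*Proof.* Let $n=\lfloor T/(m\tau)\rfloor\ge T/(2m\tau)$. Divide the first $mn\tau$ rounds into $m$ groups of $n$ blocks, each of length $\tau$. All later rewards and delays are zero. Give block $k$ of group $u$ an independent uniform sign $\sigma_{u,k}$, and put $Z_u=\sum_k\sigma_{u,k}$.

In both constructions, every reward in a block has mean $1/2$. Rewards that depend on the block's sign are reported at the end of the block. The learner's expected total reward is therefore $mn\tau/2$.

(a) Label the arms by vectors $a\in\{\pm1\}^m$, using each vector at least once. Arm $a$ pays $(1+a_u\sigma_{u,k})/2$ throughout block $(u,k)$. By Khintchine's inequality, the expected regret against the best arm is
$$\frac\tau2\sum_u\mathbb E|Z_u|\ge\frac{m\tau}2\sqrt{n/2}\ge\frac14\sqrt{m\tau T}.$$

(b) Arm 2 pays $(1+\sigma_{u,k})/2$, and every other arm pays $1/2$ with no delay. Let $W$ be the learner's expected reward given the signs, minus $mn\tau/2$. Then $\mathbb EW=0$, and $W\ge-B$ by assumption.

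Since $\mathbb EZ_u^4\le3n^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P(Z_u\ge\sqrt n/2)\ge3/32>e^{-3}$. Let $E$ be the event that $Z_u\ge\sqrt n/2$ for all $u$. Then $\mathbb P(E)\ge e^{-3m}$, and
$$0=\mathbb EW\ge\mathbb P(E)\,\mathbb E[W\mid E]-B.$$
So some sign sequence in $E$ has $W\le e^{3m}B\le\sqrt{\tau T}/12$. On that sequence,
$$\mathcal R_T(2)\ge\frac{m\tau\sqrt n}4-W\ge\frac{\sqrt{m\tau T}}6-\frac{\sqrt{\tau T}}{12}\ge\frac{\sqrt{m\tau T}}{12}.\qquad∎$$

These instances have $V_i\le D_i\le v:=\tau T$. Part (a) shows that Corollary 1 is minimax optimal, up to constants and the trivial bound $T$. For a learner with regret at most $B$ against undelayed arms, the largest $m$ allowed by (a) or (b) gives regret
$$\Omega\left(\min\left\{T,\sqrt{v\ln\big(K+\sqrt v/B\big)}\right\}\right).$$
Since $\ln_+(Kv/B^2)\le3\ln(K+\sqrt v/B)$, the delay term of Corollary 2 is optimal for every $B$.

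## IV. Adaptive Ledger for an Unknown Total Delay

By Theorem 2, replacing $\ln(V_i/T)$ by $\ln K$ without prior knowledge requires some dependence on the other arms. We show that dependence on the average overlap $\bar V=\frac1K\sum_aV_a$ is enough. We restart in epochs, as in [5]. The pending reports cannot be counted, so restarts are triggered by the overlap among reports that have already arrived.

**Algorithm 2: Adaptive Ledger**

*Initialize:* $\lambda=4K$, $J=\lceil6\log_2\lambda\rceil$, and $B_\ell=\lambda^\ell\sqrt{KT}$ for $\ell\ge0$.

For $t=1,\dots,T$:

1. Let $O_t$ be the set of rounds whose reports have arrived, and compute $U_t=\sum_b\widehat V_b(O_t)$. Here (3) uses the parameters in force when each round was played.
2. Let $\ell_t$ be the least $\ell\ge0$ with $U_t\le\lambda^4B_\ell^2$.
3. If $t=1$ or $\ell_t\ne\ell_{t-1}$, restart Algorithm 1 with inputs $B_{\ell_t}$ and $J$.
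4. Run one round of Algorithm 1, passing it only reports of rounds played since the last restart.

The time stamps and stored weights suffice to compute $U_t$. Since $U_t$ is nondecreasing, *epoch $\ell$*, the set $\{t:\ell_t=\ell\}$, is an interval, possibly empty.

**Theorem 3.** *For every arm $i$, Algorithm 2 satisfies*
$$\mathcal R_T(i)=\mathcal O\Big(\sqrt{KT}+\sqrt{\bar V}+\sqrt{V_i\ln K}\Big).$$
*In particular, its regret is $\mathcal O(\sqrt{KT}+\sqrt{D\ln K})$ for $D=\max_aD_a$.*

*Proof.* Put $V=\max\{V_i,1\}$ and $\Lambda=\sqrt{V\ln\lambda}$. Call $\ell$ *early* if $\lambda^5B_\ell<\sqrt V$, and *late* otherwise. For early $\ell$, let $j_\ell=1$. For late $\ell$, let $j_\ell$ be the least $j\ge1$ with $2^jB_\ell\ge\Lambda$. Then $j_\ell\le J$, because $\Lambda\le\lambda\sqrt V\le\lambda^6B_\ell$.

Let $Y_t=Y_t(i,j_{\ell_t})$ and $\widehat V(S)=\sum_{s,t\in S:\,s\sim_it}Y_sY_t$. The index $\ell_t$ is determined before the draw in round $t$. Conditioning as in Theorem 1, and using $KJ\le\lambda^2$, gives
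$$\mathbb E\sum_tY_t\ge G_i-\tfrac52\sqrt{KT},\qquad \mathbb E\widehat V([T])\le V,\qquad \mathbb EU_T\le\lambda^2\bar V.\tag{6}$$
If $\ell_T\ge1$, its minimality gives $U_T>\lambda^2B_{\ell_T}^2$. Hence
$$\mathbb E\sum_{\ell\le\ell_T}B_\ell\le2\,\mathbb EB_{\ell_T}\le2\sqrt{KT}+2\sqrt{\bar V}.\tag{7}$$
It remains to bound $\sum_t(Y_t-r_t(A_t))$. Inequality (4) holds on every run and for every set, so it applies to each random epoch and to any subset of its rounds.

*Late epochs.* Apply (4) with $S$ equal to the whole epoch. We have $\eta_{j_\ell}\le L_J/\Lambda$ and $R_{j_\ell}\le2\max\{B_\ell,\Lambda\}$. At most six late indices have $B_\ell<\Lambda$. The late epochs therefore contribute at most
$$12\sum_{\ell\le\ell_T}B_\ell+24\Lambda+\frac{L_J}{\Lambda}\widehat V([T]).\tag{8}$$

*Early epochs.* Suppose these cover rounds $1,\dots,t_0$. We partition these rounds according to when arm $i$'s report would become available. If $s+d_s(i)+1$ lies in an early epoch $\ell$, put $s$ in $S_\ell$ when $s$ belongs to that epoch, and in $M_\ell$ otherwise. Put the remaining rounds $s\le t_0$ in $M_\infty$.

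Every nonzero term of $\widehat V(S_\ell\cup M_\ell)$ is counted in $U_t$ at the last round of epoch $\ell$. Thus
$$\widehat V(S_\ell\cup M_\ell)\le\lambda^4B_\ell^2.\tag{9}$$
Any two rounds of $M_\ell$ overlap, because their intervals $[s,s+d_s(i)]$ both contain the round just before epoch $\ell$. Likewise, the intervals of the rounds in $M_\infty$ all contain $t_0$. For a set $M$ of pairwise overlapping rounds,
$$\Big(\sum_{t\in M}Y_t\Big)^2=\sum_{t\in M}Y_t^2+2\widehat V(M),$$
which implies
$$\sum_{t\in M}Y_t\le\max_{t\in M}Y_t+\sqrt{2\widehat V(M)}.\tag{10}$$
Up to the end of an early epoch $\ell$, we have $Y_t\le3B_\ell$, since $\gamma_1=3/(8B)$.

Apply (4) to epoch $\ell$ with $S=S_\ell$, and apply (10) to $M_\ell$. By (9), $L_1\le\lambda$ and $\lambda\ge8$, their joint contribution is at most
$$12B_\ell+\tfrac12L_1\lambda^4B_\ell+3B_\ell+\sqrt2\lambda^2B_\ell\le\lambda^5B_\ell.$$
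These bounds sum to at most $2\sqrt V$ over the early indices. By (10), the set $M_\infty$ contributes at most $\sqrt V+\sqrt{2\widehat V([T])}$.

Add these contributions to (8) and take expectations. The claim follows from (6), (7), Jensen's inequality and $L_J=\mathcal O(\ln K)$. ∎

Silent failures thus cost only a constant factor relative to the optimal rate in the usual delayed model. Theorem 2 with $K=2$ shows that no algorithm can have both this guarantee and that of Corollary 2 with $B=\sqrt{KT}$.

## V. Extension to Multiclass Classification

Suppose that the adversary also fixes contexts $x_t$, each shown before the learner acts. Let $\mathcal H$ be a class of $N\ge2$ maps from contexts to $[K]$. For $f\in\mathcal H$, put $r_t(f)=r_t(f(x_t))$ and $d_t(f)=d_t(f(x_t))$, and define $\mathcal R_T(f)$ and $V_f(S)$ as for arms. When $r_t(a)=\mathbb I[a=y_t]$ for a hidden label $y_t$, only correct predictions are confirmed, and $\mathcal R_T(f)$ is the expected number of excess mistakes.

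We use accounts $b=(f,j)$ for $0\le j\le\lceil\log_4T\rceil$, with
$$\gamma=\sqrt{\frac{\ln N}{KT}},\qquad \eta_j=2^{-j}\gamma,\qquad \psi_j(z)=\frac{e^{\eta_jz}}{4^jN}.$$
Scores start at zero and weights are given by (1). Let $P_t(a)$ be the total weight in round $t$ of the accounts with $f(x_t)=a$. The learner plays $a$ with probability $(P_t(a)+\gamma)/(1+K\gamma)$. When a report of value $r$ from round $s$ arrives, every account with $f(x_s)=A_s$ has its score raised by
$$\delta_b=\min\Big\{1,\frac{p_{s,b}}{p_b}\Big\}\frac r{P_s(A_s)+\gamma},$$
and (1) is solved again. The clipped ratio is a version of the delay-adapted weight of [17], [7].

**Theorem 4.** *For every $f\in\mathcal H$ and $S\subseteq[T]$, this algorithm satisfies*
$$\mathcal R_T(f)\le6\sqrt{KT\ln N}+\sum_{t\notin S}r_t(f)+12\sqrt{V_f(S)\ln_+\frac{NV_f(S)}{KT}}.$$

*Proof.* Now $\Psi_j=\psi_j/\eta_j$, so the potential $\Phi$ of Lemma 2 starts at no more than $2/\gamma$. Consider a report from round $s$ and write $P=P_s(A_s)$. If $P=0$, no account is updated. Otherwise $\eta_b\delta_b\le\gamma/(P+\gamma)<1$. At the old price, the term of an updated account in $\Phi$ rises by
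$$\frac{p_b}{\eta_b}\big(e^{\eta_b\delta_b}-1\big)\le\frac{p_b\delta_b}{1-\eta_b\delta_b}\le\frac{p_{s,b}\,r}{P}.$$
These bounds sum to $r$. Writing $H_j=\ln(4^jN)$, the argument of Lemma 2 gives
$$\theta_{(f,j)}\le\sum_tr_t(A_t)+2/\gamma+H_j/\eta_j.$$

Let $Y_t=r_t(f)\,\mathbb I[A_t=f(x_t)]/(P_t(A_t)+\gamma)$. Since the price never decreases, $p_b\le p_{s_k,b}\,e^{\eta_jX_k}$ when report $k$ of account $b=(f,j)$ is processed. The score increment is therefore at least $Y_{s_k}(1-\eta_jX_k)$. As $\eta_jY_{s_k}\le1$, this implies (2), and Lemma 3 applies with $f$ in place of $i$. The conditional mean of $Y_t$ is $r_t(f)/(1+K\gamma)$. With $V=V_f(S)$, we obtain
$$\mathcal R_T(f)\le K\gamma T+\frac2\gamma+\frac{H_j}{\eta_j}+\eta_jV+\sum_{t\notin S}r_t(f).$$

The first two terms total at most $4\sqrt{KT\ln N}$. Choose the least $j$ with $H_j/\eta_j^2\ge V$. It lies in the available range, because $H_j/\eta_j^2\ge4^jKT$ and $V\le T^2$. The next two terms then total at most $2H_j/\eta_j$.

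If $j=0$, this equals $2\sqrt{KT\ln N}$. If $j\ge1$, minimality gives $H_{j-1}/\eta_{j-1}^2<V$, and hence $4^{j-1}<V/(KT)$. Using $H_j\le3H_{j-1}$,
$$\frac{2H_j}{\eta_j}\le\frac{12H_{j-1}}{\eta_{j-1}}\le12\sqrt{VH_{j-1}}\le12\sqrt{V\ln\frac{NV}{KT}}.\qquad∎$$

## VI. Conclusion and Future Work

We determined the optimal regret for adversarial bandits with delayed conversions. A learner that knows nothing about the delays can pay for the comparator's delays alone, with regret $\mathcal O(\sqrt{KT}+\sqrt{D_i\ln_+(D_i/T)})$, and this rate cannot be improved. The logarithm becomes $\ln K$ if a bound on $D_i$ is known, or if the guarantee may depend on the average overlap of all arms.

Our bounds hold in expectation against an oblivious adversary. They do not recover the small-loss bounds that [13] obtains with side information, and the algorithm of Section V enumerates the class $\mathcal H$. Removing these limitations is left for future work. We also do not know whether Corollary 2 can be attained when a report identifies only the arm and the reward.
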